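# Successor Sampling: What Deep Exploration Needs from the Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomised value functions imitate posterior sampling by acting greedily on a sample from an approximate posterior over Q functions. We determine how much of the true posterior the approximation has to get right, and find that pairwise statistics are enough. Under any prior, a model with the correct means and covariances of the optimal action values and state values has Bayesian regret $\tilde O(N\sqrt K)$ over $K$ episodes with $N$ state-action pairs. If these moments are correct up to an even order $k$, the worst-case regret for large $K$ is $\tilde\Theta(N^{1/2+1/k}\sqrt K)$. Other statistics are more expensive. With $A$ actions, joint laws of individual Q values are needed to order $\Theta(\min\{A,\sqrt{A\log N}\})$. Joint laws of optimal actions are needed to order exactly the horizon, and no fixed number of moments of the Q values alone suffices. Finally we introduce Successor Sampling, which uses only marginals at consecutive states and carries one number from step to step. It attains the minimax regret $\tilde O(\sqrt{NK})$ up to a lower-order term.

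## 1 Introduction

Posterior sampling for reinforcement learning (PSRL; Strens, 2000; Osband et al., 2013) explores by drawing an MDP from the posterior and following its optimal policy for one episode. Its regret is minimax optimal (Goo and Hong, 2026), but it needs a draw from the entire posterior. Randomised value functions (RVF; Osband et al., 2019) replace that draw by a sample from a simpler model of the Q function. Anyone designing such a model must decide which features of the posterior to keep.

O'Donoghue et al. (2018) proposed tracking the variance of each Q value. Janz et al. (2019) called this *propagation of uncertainty*, and proved it neither sufficient nor necessary for exploration by posterior sampling. They proposed matching the distribution of the greedy policy instead. Their work leaves open whether any low-order agreement with the posterior, by itself, forces efficient exploration. In this paper, we:

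1. Prove that propagation of uncertainty becomes sufficient once it covers covariances and state values, including in large state spaces.
2. Find the worst-case regret at every even order of moments, with matching upper and lower bounds.
3. Determine the order needed for other kinds of agreement. In particular, policy matching can fail for exponentially many episodes even when it holds on every set of states smaller than the horizon.
4. Introduce *Successor Sampling*, a minimax optimal algorithm that never samples a whole Q function.

## 2 Background

We consider finite episodic MDPs. The states form $H$ layers of at most $S$ states, and each state has at most $A$ actions. The set of state-action pairs is $\mathcal Z$, and $N=|\mathcal Z|$, so $H,S\le N$. An MDP $M$ assigns to each $z\in\mathcal Z$ a distribution $\mathcal T(z)$ for a reward and a next state. Rewards take values in a finite subset of $[0,1]$, and the next state is in the next layer or is terminal. Episodes start at a fixed state $s_1$. The rewards along any trajectory sum to at most one.

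For $Q\in[0,1]^{\mathcal Z}$ we always write $V(s)=\max_aQ(s,a)$, with $V=0$ at the terminal state. Likewise $\hat V$ belongs to $\hat Q$, and $V^*$ to the optimal Q function $Q^*$ of $M$.

The MDP is drawn from an arbitrary prior. The history $\mathcal H_t$ contains everything the agent observed or drew before episode $t$, and $\mu_t$ is the law of $Q^*$ given $\mathcal H_t$. The Bayesian regret is
$$\mathrm{Reg}(K)=\mathbb E\sum_{t=1}^K\Big(V^*(s_1)-\sum_hR_{t,h}\Big).$$
In this normalisation the minimax rate is $\sqrt{NK}$ up to logarithms (Auer et al., 2002; Azar et al., 2017).

A *model* maps each history to a distribution $\hat\mu_t$ on $[0,1]^{\mathcal Z}$. Its agent draws $\hat Q_t\sim\hat\mu_t$ and follows a greedy policy for the episode, with ties broken arbitrarily. PSRL is the model $\hat\mu_t=\mu_t$. We compare models with this posterior of $Q^*$, whereas Janz et al. (2019) use the Q function of a fixed reference policy.

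Suppose $z$ has been tried $n\ge1$ times before episode $t$, with outcomes $(R_i,S_i')$. The temporal difference errors of $Q$ at $z$, their mean and their mean square are
$$\delta_i=Q(z)-R_i-V(S_i'),\qquad \Delta_t(Q,z)=\frac1n\sum_i\delta_i,\qquad Y_t(Q,z)=\frac1n\sum_i\delta_i^2 .$$
Throughout, $\ell=1+\log K$, and $c,C>0$ are absolute constants that may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(NK)$ and of the order $k$.

## 3 Exploration under partial posterior matching

### 3.1 Joint propagation of uncertainty

The residual $\Delta_t(Q,z)$ is nonlinear in $Q$, but it is affine in the pair $(Q,V)$. This suggests the following definition.

**Definition 1 (Joint propagation of uncertainty).** A model *jointly propagates uncertainty to order $k$* if, in every episode, each monomial of degree at most $k$ in the variables $Q(z)$ and $V(s)$ has the same mean under $\hat\mu_t$ and $\mu_t$. It does so *with tolerance $\varepsilon$* if these means differ by at most $\varepsilon$.

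Such a model may be singular with respect to the posterior. Its samples need not be the Q function of any MDP that the prior allows.

**Theorem 1.** *Let $k\ge2$ be even and $L=k+\log K$. Suppose a model jointly propagates uncertainty to order $k$. Then under every prior:*

*(a) For all $K$, and even with tolerance $K^{-k/2}$,*
$$\mathrm{Reg}(K)\le C\big(L\,H^{1/2-1/k}N^{1/2+1/k}\sqrt K+SN\ell\big).$$

*(b) If $K\ge N^3H^{k-2}$, then $\mathrm{Reg}(K)\le CL^3N^{1/2+1/k}\sqrt K$.*

Since $\mathrm{Reg}(K)\le K$ and $S\le N$, the case $k=2$ of (a) gives
$$\mathrm{Reg}(K)\le C\ell N\sqrt K. \tag{1}$$

*Sketch proof.* The sampled value of $s_1$ has the right mean, so the regret equals the expected sum of the Bellman residuals that the agent meets. The $k$-th moment of each empirical residual is inherited from the posterior, where it has size about $n^{-k/2}$. The agent may be steered towards its largest residuals, and Hölder's inequality charges $N^{1/k}$ for this. The full proof is in appendix A.3.

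The factor $N^{1/k}$ cannot be removed.

**Theorem 2.** *Let $k\ge2$ be even, $N\ge13^k$ and $K\ge N^2$. There are a prior over $N$-armed bandits and a model that jointly propagates uncertainty to order $k$, such that under every tie-breaking rule*
$$\mathrm{Reg}(K)\ge cN^{1/2+1/k}\sqrt K .$$

When $N<13^k$, the factor $N^{1/k}$ is bounded and the usual minimax lower bound applies. Thus, among problems of horizon at most $H$, the worst-case regret at order $k$ is $\tilde\Theta(N^{1/2+1/k}\sqrt K)$ once $K\ge N^3H^{k-2}$.

### 3.2 Large state spaces

Second moments also suffice when the agent must generalise. Let $d^\pi(z)$ be the probability that policy $\pi$ visits $z$ in $M$. Suppose that $\sum_z\max_\pi d^\pi(z)\le\mathcal C$ almost surely. This is the coverability condition of Xie et al. (2023). A block MDP with $d$ latent states per layer satisfies it with $\mathcal C=HdA$, however many observations it has. Let $I$ be the mutual information between $M$ and $\mathcal H_{K+1}$, which is at most $\log|\mathcal M|$ for a prior on a finite class $\mathcal M$.

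**Theorem 3.** *A model that jointly propagates uncertainty to order two satisfies*
$$\mathrm{Reg}(K)\le2\mathcal C+8\sqrt{H\,\mathcal C\,I\,K\log K}.$$

### 3.3 Other kinds of agreement

**Definition 2 (Matching of order $k$).** A model *matches $k$ states* if, in every episode, the vectors $Q(s,\cdot)$ at any $k$ or fewer states have the same joint law under $\hat\mu_t$ and $\mu_t$. It *matches $k$ entries* if the same holds for any $k$ or fewer numbers $Q(z)$. It *matches $k$ decisions* if the same holds for the greedy actions at any $k$ or fewer states, under a fixed tie-breaking rule that the agent also uses.

Matching decisions is the local form of policy matching.

**Theorem 4.**

*(a) States. Matching two states implies (1). For some prior, a model matching one state has regret $3K/8$ for all $K$.*

*(b) Entries. Matching $k\ge\min\{2A,C\sqrt{A\ell}\}$ entries implies (1). Conversely, let $m\ge\max\{A,16\}$ be a power of two and $1\le k\le c\min\{A,\sqrt{A\log m}\}$. For some prior with at most $A$ actions and $N\le m^3$, a model matching $k$ entries has regret at least $K/8$ for all $K\le e^{\sqrt m}$.*

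*(c) Decisions. Matching $H$ decisions gives exactly the regret of PSRL. Conversely, let $H,m\ge2$. For some prior with horizon $H$ and $N\le Cm^2H^2$, a model matching $H-1$ decisions has regret at least $cK/H^2$ for all $K\le e^{2m/3}/4$.*

*(d) Moments of Q alone. For every $k\ge1$ there are a prior over two-armed bandits and a model with the correct joint moments of $Q$ up to degree $k$, whose regret is at least $K/(2(k+1)^3)$ for all $K$.*

For $K$ polynomial in $N$, and $N\ge CA^3$, the two halves of (b) agree up to a constant. The table summarises the order that guarantees learning in polynomially many episodes.

| Statistic matched | Order needed |
|---|---|
| Moments of $(Q,V)$ | $2$ |
| Laws of the Q values at several states | $2$ |
| Laws of individual Q values | $\Theta(\min\{A,\sqrt{A\log N}\})$ |
| Laws of optimal actions | $H$ |
| Moments of $Q$ alone | no fixed order |

The square root comes from the following result.

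**Fact 5** (Buhrman et al., 1999; see also de Wolf, 2008). *For $0<\epsilon\le1/3$, the least degree of a real polynomial within $\epsilon$ of the OR function on $\{0,1\}^n$ is $\Theta(\min\{n,\sqrt{n\log(1/\epsilon)}\})$.*

## 4 Successor Sampling

Theorem 2 concerns the worst model with given moments. A well-chosen use of two-state marginals avoids the loss.

### 4.1 Algorithm definition

Given a distribution $\mu$ over Q functions, *Successor Sampling* plays an episode as follows.

1. Draw a vector $q_1$ from the law of $Q(s_1,\cdot)$ under $\mu$.
2. At step $h$, play a maximiser $a_h$ of $q_h$ and remember only $v_h=q_h(a_h)$.
3. On reaching $s_{h+1}$, draw $q_{h+1}$ from the law of $Q(s_{h+1},\cdot)$ under $\mu$, conditional on $Q(s_h,a_h)=v_h$. Return to step 2.

The *plain* version takes $\mu=\mu_t$. The *trimmed* version takes $\mu_t$ conditioned on the set
$$\mathcal G_t=\Big\{Q:\ |\Delta_t(Q,z)|\le\lambda Y_t(Q,z)+\frac{x}{\lambda n}\ \text{ for every previously tried }z\Big\},$$
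where $x=\log(2NK)$ and $\lambda=\min\{1/60,\sqrt{N\ell x/K}\}$. Trimming discards posterior mass at most $1/K$ on average. If $\mu_t(\mathcal G_t)=0$, we use the point mass at the optimal Q function of the empirical MDP, with untried pairs valued at zero. This function lies in $\mathcal G_t$.

### 4.2 Properties of the algorithm

**Theorem 6.** *Under every prior, trimmed Successor Sampling satisfies*
$$\mathrm{Reg}(K)\le C\big(\sqrt{NK\ell x}+N\ell(S+x)\big).$$
*The plain version satisfies the same bound with $x$ replaced by $x+H\log A$.*

The trimmed bound is $\tilde O(\sqrt{NK}+SN)$, whose leading term is minimax optimal. The mechanism is that conditioning on $v_h$ averages the Bellman residual, so any convex constraint on the residual survives. The proof is in appendix B.

### 4.3 Comparison to existing methods

Guarantees for approximate posterior sampling usually measure the error over the entire posterior (Phan et al., 2019; Ishfaq et al., 2024). Wen et al. (2021) show that sufficiently long joint predictions support efficient exploration in bandits. Osband et al. (2022) propose, as a heuristic in supervised learning, testing predictions at pairs of inputs. Theorem 4(a) proves a counterpart of that heuristic for value functions.

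Tarbouriech et al. (2023) recover the behaviour of PSRL from the posterior probability that the optimal policy visits each pair. Lee et al. (2023) recover it by conditioning each action on all earlier optimal actions. Both use statistics of whole trajectories. By theorem 4(c), correct local statistics of actions cannot replace these, whereas local statistics of values can.

Our upper bounds use known tools. Optimism at the start together with small squared Bellman errors is the template of Jin et al. (2021) and Dann et al. (2021). The total variance arguments follow Azar et al. (2017), and Goo and Hong (2026) bound the variance of a value difference much as lemma 8 does. Theorem 3 uses the potential argument of Xie et al. (2023) and a likelihood inequality in the style of Zhang (2006). The duality in appendix C.2 is from Bogdanov et al. (2016).

## 5 Hard tabular instances

### 5.1 Two small examples

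*Proof of the negative half of theorem 4(a).* At $s_1$ the agent may stop for reward $1/2$ or move to $s_2$. There it may stop for $1/4$ or take an unknown deterministic reward $X$, uniform on $\{0,1\}$. The model draws a uniform bit $X'$. It uses the Q values corresponding to $X'$ at $s_1$, and those corresponding to $1-X'$ at $s_2$. Each state has the correct marginal. The agent moves to $s_2$ only when it will stop there, so it never learns $X$. It earns $3/8$ on average, against an optimal $3/4$. ∎

For the next example, let $\Phi$ be the set of the $k+1$ angles $2\pi i/(k+1)$, and let $\Phi'=\Phi+\pi/(k+1)$. A trigonometric polynomial of degree at most $k$ has the same average over $\Phi$ and $\Phi'$, namely its constant term.

*Proof of theorem 4(d).* Put $\gamma=\cos(\pi/(k+1))$. One arm pays the known amount $(3+\gamma)/4$. The other pays $(1+\cos\phi)/2$, with $\phi$ uniform on $\Phi$. The model draws $\phi$ uniformly from $\Phi'$, which preserves all moments up to degree $k$. Its value for the second arm is at most $(1+\gamma)/2$, so that arm is never played. The loss per episode is $(1-\gamma)/(4(k+1))\ge1/(2(k+1)^3)$. ∎

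### 5.2 Decoy arms

The instance for theorem 2 has about $N$ decoy arms, whose means remain uncertain at scale $w\approx\sqrt{N/K}$. Moving probability $1/N$ to a point at distance about $wN^{1/k}$ can be offset without changing the first $k$ moments. With constant probability, some decoy then looks optimal although it is worse by $wN^{1/k}$. Appendix C.1 gives the details.

### 5.3 The switchboard MDP

One construction proves the negative halves of theorem 4(b) and (c). There are $m=q^r$ *lanes*, indexed by $\mathbb Z_q^r$, and the agent starts in lane $0$. It passes through $rk$ layers, indexed by $(d,i)\in[r]\times[k]$. In layer $(d,i)$, action $a\in\mathbb Z_q$ adds $a$ to digit $d$ of the lane.

Each layer has a hidden uniform symbol $b_{d,i}\in\mathbb Z_q$. Playing it earns $1/(2rk)$ with a tiny probability $\zeta$, and all other outcomes earn zero.

Lane $j$ ends in a *room* governed by a hidden nonzero vector $x_j\in\{0,1\}^n$, with $|x_j|$ ones. We use two kinds of room.

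- **Type I.** The room is one state. Action $i\in[n]$ pays $x_{j,i}/2$, and quitting pays $1/4$. Its optimal value is $1/2$.
- **Type II.** The agent enters one of $n$ states $i$ uniformly at random. Trying pays $x_{j,i}(1+1/|x_j|)/4$, and quitting pays $1/4$. The average optimal value is $1/4+1/(4n)$.

All rooms have the same optimal value, so the Q values in layer $(d,i)$ depend only on $b_{d,i}$, which is the unique optimal action there. The bad model imagines that some room is empty and chooses the symbols to lead there. Appendix C.2 shows that no $k$ hidden coordinates reveal this.

## 6 Conclusion

Correct covariances of action values and state values are enough for deep exploration, and each further even moment improves the regret by a known power of $N$. Conditioning each sampled value on the previous one already gives the minimax rate. Low-order agreement on actions, or on moments of Q values alone, gives no such guarantee.

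Our lower bounds concern the worst model satisfying each condition, and do not show that any particular published algorithm fails. We have also treated the posterior statistics as given, and computing them at scale is a separate problem. Finally, matching $k$ states implies the bounds of theorem 1, but we do not know whether they are tight for this stronger condition.

## A Appendix to section 3: proofs of the upper bounds

### A.1 Common estimates

An unindexed $\sum$ runs over all steps of the first $K$ episodes. The sum $\sum'$ omits the at most $N$ steps at which a pair is tried for the first time. At a given step we use the following notation.

- The current pair is $z=z_h=(s_h,a_h)$, and $n$ is its count.
- Its true and empirical next-state laws are $P$ and $\hat P$, and $\chi^2=\sum_{s'}(\hat P(s')-P(s'))^2/P(s')$.
- The quantities $\delta_i^*,\Delta^*,Y^*$ are evaluated at $Q^*$, and $\sigma^2$ is the variance of $R+V^*(S')$ under $\mathcal T(z)$.
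- The gap is $g_h=V^*(s_h)-Q^*(z_h)\in[0,1]$. Telescoping gives $\mathrm{Reg}(K)=\mathbb E\sum g_h$.
- The $\sigma$-algebra $\mathcal F_h$ contains $M$ and everything up to the choice of $a_h$.

Given $M$, we generate an i.i.d. list of outcomes for each pair, and let successive visits read successive entries. The $\delta_i^*$ are then i.i.d. and centred, with range of length at most one. Each combination $(z,n)$ occurs at most once in $\sum'$, and $n<K$.

**Lemma 7.**

*(i) $\sum'1/n\le N\ell$ and $\mathbb E\sum'\chi^2\le SN\ell$.*

*(ii) $\mathbb E\sum'|\Delta^*|\le\sqrt{NK\ell}$ and $\mathbb E\sum'Y^*\le2K+N\ell$.*

*(iii) For fixed $z$ and $0<\lambda\le1/2$, the probability that $\lambda n(|\Delta^*|-\lambda Y^*)>y$ for some $n$ is at most $2e^{-y}$, for each $y>0$.*

*(iv) For any function $f$ on states, $|(\hat P-P)f|\le\sqrt{\chi^2Pf^2}$. If $0\le f\le4$, then $\hat Pf\le2Pf+\chi^2$.*

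*Proof.* (i) For fixed $(z,n)$ we have $\mathbb E\chi^2\le S/n$. Sum over $z$ and $n$.

(ii) Within an episode, $U_h=1-\sum_{i<h}R_i-V^*(s_h)$ lies in $[0,1]$, and
$$\mathbb E[U_{h+1}^2\mid\mathcal F_h]=(U_h+g_h)^2+\sigma^2\ge U_h^2+\sigma^2.$$
Hence $\mathbb E\sum\sigma^2\le K$. For fixed $(z,n)$, both $(\Delta^*)^2/\sigma^2$ and $(Y^*-\sigma^2)^2/\sigma^2$ have mean at most $1/n$, where $0/0=0$. The first claim follows by Cauchy–Schwarz. The second follows from $Y^*\le2\sigma^2+(Y^*-\sigma^2)^2/(4\sigma^2)$.

(iii) We have $e^{u-u^2}\le1+u$ for $u\ge-1/2$. So $\exp(\pm\lambda\sum_i\delta^*_i-\lambda^2\sum_i(\delta^*_i)^2)$ are nonnegative supermartingales. Apply Ville's inequality.

(iv) The first claim is Cauchy–Schwarz. For the second, $\sqrt{\chi^2Pf^2}\le2\sqrt{\chi^2Pf}\le\chi^2+Pf$. ∎

### A.2 From residuals to regret

The next lemma covers both RVF agents and Successor Sampling. Suppose the agent holds a number $v_h\in[0,1]$ at each step, with $v=0$ at the terminal state. Suppose also that when it chooses $a_h$, it has fixed a law $\kappa_h(s')$ from which $v_{h+1}$ will be drawn if the next state is $s'$.

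Let $\Delta_h$ and $Y_h$ be the mean and mean square of $v_h-R_i-v'$, where $i$ is uniform over the earlier visits to $z_h$ and $v'\sim\kappa_h(S_i')$. For an RVF agent, $v_h=\hat V_t(s_h)$ and $\Delta_h=\Delta_t(\hat Q_t,z_h)$.

**Lemma 8.** *Suppose $\mathbb E\sum_t(V^*(s_1)-v_{t,1})\le1$. For $0\le\lambda\le1/60$, let $B=\mathbb E\sum'(|\Delta_h|-\lambda Y_h)_+$. Then*
$$\mathrm{Reg}(K)\le C\big(B+\lambda K+\sqrt{NK\ell}+SN\ell\big).$$

*Proof.* Put $e_h=\mathbb E[v_h-R_h-v_{h+1}\mid\mathcal F_h]$ and $X=\mathbb E\sum|e_h|$. Telescoping gives $\mathrm{Reg}\le X+1$.

Let $D_h=v_h-V^*(s_h)\in[-1,1]$, so that $\mathbb E[D_h-D_{h+1}\mid\mathcal F_h]=e_h-g_h$. We sum the identity
$$(D_h-D_{h+1})^2=D_{h+1}^2-D_h^2+2D_h(D_h-D_{h+1}) \tag{2}$$
over each episode, at whose end $D$ is zero. This gives
$$W:=\mathbb E\sum(D_h-D_{h+1})^2\le2(X+\mathrm{Reg})\le4X+2 .$$

Let $f(s')$ and $w(s')$ be the mean and mean square of $D_h-D_{h+1}$, given $\mathcal F_h$ and next state $s'$. Then $f^2\le w\le4$ and $\mathbb E\sum Pw=W$. For each earlier visit,
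$$v_h-R_i-v'=\delta_i^*+g_h+\big(D_h-v'+V^*(S_i')\big).$$
It follows that $\Delta_h=\Delta^*+g_h+\hat Pf$ and $Y_h\le3(Y^*+g_h+\hat Pw)$. Since $e_h=g_h+Pf$, lemma 7(iv) gives
$$|e_h|\le|\Delta_h|+|\Delta^*|+\sqrt{\chi^2Pw},\qquad Y_h\le3(Y^*+g_h+2Pw+\chi^2).$$
At first visits we use $|e_h|\le2$. Summing, by lemma 7 and Cauchy–Schwarz,
$$X\le2N+B+\sqrt{NK\ell}+\sqrt{SN\ell W}+3\lambda\big(2K+N\ell+\mathrm{Reg}+2W+SN\ell\big).$$
Now $\sqrt{SN\ell W}\le W/16+4SN\ell$. After substituting the bounds on $W$ and $\mathrm{Reg}$, the coefficient of $X$ on the right is $1/4+27\lambda\le0.7$. Rearranging proves the lemma. ∎

### A.3 Proof of theorem 1

The degree-one moments give the hypothesis of lemma 8, because $K\cdot K^{-k/2}\le1$. We take $\lambda=0$, so it remains to bound $B=\mathbb E\sum'|\Delta_t(\hat Q_t,z)|$. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable, read as zero on the event $n=0$.

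**Part (a).** Fix $z$. By Hoeffding's inequality and a union bound,
$$\mathbb P\Big(\max_{n<K}n(\Delta^*)^2>\log(2K)+y\Big)\le e^{-y}.$$
Hence $\|\sqrt n\,\Delta_t(Q^*,z)\|_k\le C\sqrt L$ for each $t$.

Given $\mathcal H_t$, the residual $\Delta_t(Q,z)$ is affine in $(Q,V)$, with coefficients whose absolute values sum to at most 3. Its $k$-th moments under $\hat\mu_t$ and $\mu_t$ therefore differ by at most $3^kK^{-k/2}$. Since $k$ is even and $n\le K$,
$$\|\sqrt n\,\Delta_t(\hat Q_t,z)\|_k\le C\sqrt L .$$
Write $|\Delta_t|=n^{-1/2}\cdot1\cdot|\sqrt n\Delta_t|$ and apply Hölder's inequality with weights $\frac12$, $\frac12-\frac1k$ and $\frac1k$. In the last factor, enlarge the sum to all $(t,z)$. This gives
$$B\le(N\ell)^{1/2}(KH)^{1/2-1/k}(NK)^{1/k}\,C\sqrt L, \tag{3}$$
which proves (a).

**Part (b).** By (1) we may assume $k\ge4$. The idea is to rescale each residual by its posterior size.

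*Step 1: rescaling.* Fix $z$ and let $y=\log(4K^{k+1})\le CL^2$. Apply lemma 7(iii) for every $\lambda=2^{-j}$ with $1\le j\le2K$. For each $n$, one of these values lies in $(1/(2b),1/b]$, where $b=2\sqrt{nY^*+1}$. With probability at least $1-K^{-k}$ we therefore have, for all $n<K$,
$$\sqrt n\,|\Delta^*|\le6y\sqrt{Y^*+1/n}.$$
Define $u=u_t(z)>0$ by $u^k=\mathbb E[(Y^*+1/n)^{k/2}\mid\mathcal H_t]$. Then $1/n\le u^2\le2$, so $\sqrt n|\Delta^*|/u\le K$ always. By exact moment matching,
$$\mathbb E\big(\sqrt n\,\Delta_t(\hat Q_t,z)/u\big)^k=\mathbb E\big(\sqrt n\,\Delta^*/u\big)^k\le(6y)^k+1 .$$
We have $u^{2k/(k-2)}\le2u^2$, so Hölder's inequality now gives
$$B\le(N\ell)^{1/2}\Big(2\,\mathbb E\sum\nolimits'u^2\Big)^{1/2-1/k}(NK)^{1/k}\,7y .$$
Since $K\ge N^3$, the term $SN\ell$ in lemma 8 is at most $\ell\sqrt{NK}$. It therefore suffices to prove $\mathbb E\sum'u^2\le C\ell K$.

*Step 2: an independent draw.* In episode $t$, let $Q'\sim\mu_t$ be independent of everything else given $\mathcal H_t$. Write $\mathbb E'$ for the average over $Q'$, and $\delta_i'$ for its temporal difference errors. Put $J=\frac1n\sum_i(\delta'_i-\delta_i^*)^2\le4$. Then $Y_t(Q',z)\le2Y^*+2J$, and Minkowski's inequality gives
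$$u^2\le2Y^*+1/n+8(\mathbb E'J)^{2/k}.$$
With $\Gamma=\mathbb E\sum'J$, lemma 7 and Hölder's inequality yield
$$\mathbb E\sum\nolimits'u^2\le C\ell K+8(KH)^{1-2/k}\Gamma^{2/k}. \tag{4}$$

*Step 3: bounding $\Gamma$.* Add $Q'$ to $\mathcal F_h$, and define
$$e'_h=Q'(z_h)-\mathbb E[R_h+V'(s_{h+1})\mid\mathcal F_h],\qquad g_h'=V'(s_h)-Q'(z_h),\qquad D'_h=(V'-V^*)(s_h).$$
Except at first visits,
$$e_h'=\Delta_t(Q',z)-\Delta^*+(\hat P-P)(V'-V^*).$$
The proof of (3) used only the conditional law of $\hat Q_t$, so its case $k=2$ applies to $Q'$. Together with lemma 7, it gives
$$X':=\mathbb E\sum|e'_h|\le2N+C\ell N\sqrt K+\sqrt{NK\ell}+\sqrt{KH\cdot SN\ell}\le C\ell N^{3/2}\sqrt K .$$
Since $\mathbb EV'(s_1)=\mathbb EV^*(s_1)$, telescoping gives $\mathrm{Reg}=\mathbb E\sum(g_h'+e_h')$. Hence $G':=\mathbb E\sum g'_h\le\mathrm{Reg}+X'$.

The conditional mean of $D'_h-D'_{h+1}$ is $e'_h+g'_h-g_h$. Identity (2) therefore gives
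$$W':=\mathbb E\sum(D_h'-D_{h+1}')^2\le2(X'+G'+\mathrm{Reg}).$$
Finally, $\delta_i'-\delta^*_i=g_h-g_h'+D_h'-(V'-V^*)(S_i')$. Using lemma 7(iv), and then (1),
$$\Gamma\le2(\mathrm{Reg}+G')+4W'+2SN\ell\le C\ell N^{3/2}\sqrt K .$$
The last term of (4) is thus at most $C\ell K(N^3H^{k-2}/K)^{1/k}\le C\ell K$. ∎

### A.4 Proof of theorem 3

Let $d_t(z)$ be the visit probability of the policy of episode $t$. Put $m_t(z)=\sum_{i<t}d_i(z)$ and $w(z)=\max_\pi d^\pi(z)$. Let
$$e_t(z)=\hat Q_t(z)-\mathbb E_{\mathcal T(z)}[R+\hat V_t(S')]\le1 .$$
The mean of $\hat V_t(s_1)$ is correct, so $\mathrm{Reg}=\mathbb E\sum_{t,z}d_t(z)e_t(z)$. Pairs with $w(z)=0$ may be ignored.

The terms with $m_t(z)<w(z)$ contribute at most $2\mathcal C$. For the others, $d_t/m_t\le1$, so $d_t^2/m_t\le2w\log(m_{t+1}/m_t)$. This sums over $t$ to at most $2w\log K$. By Cauchy–Schwarz,
$$\mathrm{Reg}\le2\mathcal C+\Big(2\mathcal C\log K\cdot\sum_t\mathbb E\sum_zm_t(z)e_t(z)^2\Big)^{1/2}. \tag{5}$$

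Fix $t$. Given $M$ and $\mathcal H_t$, the inner sum is a quadratic polynomial in $(\hat Q_t,\hat V_t)$. We may therefore replace $\hat Q_t$ by the optimal Q function of an independent posterior draw $M'$. Let $\mathsf h^2(z)=1-\sum\sqrt{\mathcal T_M(z)\mathcal T_{M'}(z)}$ be the squared Hellinger distance. After the replacement, $|e_t(z)|$ is at most twice the total variation distance, so $e_t(z)^2\le8\mathsf h^2(z)$.

Let $\mathbb E_0$ denote expectation when $M'$ is instead an independent draw from the prior. The relative entropy between the two joint laws is at most $I$. By the Donsker–Varadhan inequality, $\mathbb E_0e^F\le1$ implies $\mathbb EF\le I$. We apply this twice. Let $y_i\in[0,H]$ be the sum of $\mathsf h^2$ along episode $i$, and let $\bar y_i=\sum_zd_i(z)\mathsf h^2(z)$.

- Let $\Lambda$ be the likelihood of the outcomes in $\mathcal H_t$, and take $F=\frac12\log\frac{\Lambda(M')}{\Lambda(M)}+\sum_{i<t}y_i$. Under $\mathbb E_0$, each step contributes a factor of conditional mean $(1-\mathsf h^2)e^{\mathsf h^2}\le1$. Under $\mathbb E$, the two log-likelihoods have the same law, and are integrable because the outcome set is finite. Hence $\mathbb E\sum_{i<t}y_i\le I$.
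- Take $F=\sum_{i<t}(\bar y_i/2-y_i)/H$. We have $e^{-v}\le1-v/2$ on $[0,1]$, so $\mathbb E_0e^F\le1$. Hence $\mathbb E\sum_{i<t}\bar y_i\le2(H+1)I\le4HI$.

Thus $\mathbb E\sum_zm_t(z)e_t(z)^2\le32HI$, and (5) proves the theorem. ∎

### A.5 The positive halves of theorem 4

(a) A monomial of degree at most two in $(Q,V)$ depends on the Q values at two states at most. So theorem 1 applies.

(b) Matching $2A$ entries implies matching two states. Otherwise, let $\epsilon=1/(6K)$ and write
$$V(s)=\int_0^1\mathrm{OR}_a\,\mathbf 1\{Q(s,a)>u\}\,du .$$
Replace OR by the polynomial from fact 5, of degree $d\le C\sqrt{A\ell}$. The result is uniformly within $\epsilon$ of $V(s)$, and is a sum of functions of at most $d$ entries each. Every monomial of degree at most two in $(Q,V)$ is then within $3\epsilon$ of a sum of functions of at most $2d$ entries. Matching $2d$ entries therefore gives order two with tolerance $6\epsilon=1/K$. Theorem 1(a) yields (1).

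(c) Given $M$ and $\mathcal H_t$, the probability of a trajectory depends on the model only through the joint law of the greedy actions at its at most $H$ states. By induction over episodes, the observed trajectories have the same law as under PSRL. ∎

## B Appendix to section 4: proof of theorem 6

Fix $M$ and $\mathcal H_t$. We first claim that for every pair $z$ and measurable set $E$,
$$\mathbb P(z_h=z,\ v_h\in E)\le A^{h-1}\mu(Q(z)\in E). \tag{6}$$
Suppose that $\mathbb P(s_h=s,\ q_h\in\cdot)\le c_h(s)\,\mu(Q(s,\cdot)\in\cdot)$ for each $s$. This holds at $h=1$ with $c_1$ the indicator of $s_1$. Dropping the requirement that $a$ be the maximiser gives
$$\mathbb P(z_h=(s,a),\ v_h\in\cdot)\le c_h(s)\,\mu(Q(s,a)\in\cdot).$$
Integrating the conditional law of step 3 shows that the supposition holds at $h+1$, with $c_{h+1}(s')=\sum_{s,a}c_h(s)P(s'\mid s,a)$. The total mass of $c_h$ grows by a factor of at most $A$ per step, which proves (6). In particular, the conditional laws used by the algorithm are almost surely well defined.

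Each temporal difference error involves only $Q(z)$ and the value of one successor. Hence $\Delta_h$ and $Y_h$ are the means of $\Delta_t(Q,z_h)$ and $Y_t(Q,z_h)$ under $\mu$, conditional on $Q(z_h)=v_h$. By Jensen's inequality,
$$(|\Delta_h|-\lambda Y_h)_+\le\mathbb E_\mu\big[(|\Delta_t(Q,z_h)|-\lambda Y_t(Q,z_h))_+\ \big|\ Q(z_h)=v_h\big]. \tag{7}$$

*Trimmed version.* By lemma 7(iii), $\mathbb E\,\mu_t(\mathcal G_t^c)\le2Ne^{-x}=1/K$. Trimming changes the mean of $V(s_1)$ by at most $\mu_t(\mathcal G_t^c)$, so the hypothesis of lemma 8 holds. The right side of (7) is at most $x/(\lambda n)$, so $B\le N\ell x/\lambda$. The chosen $\lambda$ gives the stated bound.

*Plain version.* Here $v_1$ has the correct mean. Fix $0<\lambda\le1/60$, and let $\Xi$ be the maximum of $\lambda n(|\Delta_h|-\lambda Y_h)_+$ over the steps in $\sum'$. For each $(t,z)$, lemma 7(iii) gives
$$\mathbb E\exp\big(\tfrac12\lambda n(|\Delta^*|-\lambda Y^*)_+\big)\le3 .$$
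By (6), (7) and Jensen's inequality, $\mathbb Ee^{\Xi/2}\le3KNA^H$. So $\mathbb E\Xi\le Cx'$, where $x'=x+H\log A$, and $B\le CN\ell x'/\lambda$. Apply lemma 8 with $\lambda=\min\{1/60,\sqrt{N\ell x'/K}\}$. ∎

## C Appendix to section 5: proofs of the lower bounds

### C.1 Proof of theorem 2

Put $m=N-k-1$, so that $m\ge\max\{12^k,N/2\}$. Define
$$w=\tfrac1{40}\sqrt{m/K},\qquad\epsilon=wm^{1/k}/12,\qquad v=\tfrac12+\epsilon .$$
Since $K\ge N^2$, both $w$ and $\epsilon$ are below $1/4$.

**The prior.** All rewards are Bernoulli. There are $m$ *decoys*. Independently, each has mean $x_i=\frac12-iw/k$ with probability $\pi_i=\binom ki2^{-k}$, for $0\le i\le k$.

There are also $k+1$ *good* arms, with means
$$v-\zeta\big(1-\cos(\phi+2\pi i/(k+1))\big),\qquad0\le i\le k,$$
where $\phi$ is independent and uniform on $\Phi$. Thus $V^*=v$ always. Choose $\zeta>0$ so small that, after any history of at most $K$ episodes, the posterior of $\phi$ is at least half its prior. The posterior factorises over $\phi$ and the decoys.

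**Many decoys stay uncertain.** Call a decoy *fresh* if its posterior is at least $\pi/2$ pointwise. Suppose it has had $n$ pulls, with $n_+$ successes and $n_-$ failures. For $0\le y\le w$, the log-likelihood of mean $\frac12-y$ relative to mean $\frac12$ is
$$\tfrac n2\log(1-4y^2)+(n_--n_+)\operatorname{artanh}(2y).$$
Its absolute value is at most $3nw^2+3w|n_--n_+|$.

Let $n_0=4K/m$. By Kolmogorov's inequality, with probability at least $3/4$ we have $|n_--n_+|\le2wn_0+2\sqrt{n_0}$ for all $n\le n_0$. On this event the log-likelihood has absolute value at most
$$9n_0w^2+6w\sqrt{n_0}=0.3225<\tfrac12\log2,$$
so the decoy is fresh through its first $n_0$ pulls. At most $m/4$ decoys are pulled more often than that. The number $F_t$ of fresh decoys therefore satisfies $\mathbb EF_t\ge m/2$ for all $t\le K$, whatever the agent does.

**The model.** Let $\omega_i$ be the Lagrange weights satisfying $f(v)=\sum_i\omega_if(x_i)$ for all polynomials $f$ of degree at most $k$. With $\rho=k\epsilon/w\ge k$,
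$$|\omega_i|\le\binom ki\frac{(2\rho)^k}{k!}\le\binom ki\Big(\frac e6\Big)^km\le m\pi_i .$$
For each fresh decoy, add the signed measure $\frac1{2m}(\delta_v-\sum_i\omega_i\delta_{x_i})$ to its posterior, where $\delta$ here denotes a point mass. The result is a probability distribution with the same first $k$ moments. Leave the other decoys' posteriors unchanged, and draw all decoy values independently.

If no decoy drew $v$, draw $\phi$ from its posterior. Otherwise draw $\phi$ from its posterior plus $\frac12(\mathrm{Unif}\,\Phi'-\mathrm{Unif}\,\Phi)$. In both cases $\hat V=v$. Conditional on the decoys, the good arms have their posterior moments up to degree $k$, by the observation in section 5.1. Hence the model jointly propagates uncertainty to order $k$. After episode $K$ it uses the posterior.

**The regret.** Some decoy draws $v$ with probability at least
$$\mathbb E\big[1-e^{-F_t/(2m)}\big]\ge\frac{\mathbb EF_t}{4m}\ge\frac18 .$$
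Given this, $\phi\in\Phi'$ with probability $1/2$. Every good arm is then valued strictly below $v$, so a decoy is played, at a loss of at least $\epsilon$. Thus $\mathrm{Reg}(K)\ge K\epsilon/16\ge cN^{1/2+1/k}\sqrt K$. ∎

### C.2 The negative halves of theorem 4(b) and (c)

**Two indistinguishable rooms.** Suppose that no polynomial of degree $k$ is within $\epsilon$ of OR on $\{0,1\}^n$. By linear programming duality, there is a function $\psi$ on $\{0,1\}^n$ that is orthogonal to all such polynomials, with $\sum|\psi|=1$ and $\sum\psi\cdot\mathrm{OR}>\epsilon$. As $\sum\psi=0$, this means $\psi(0)<-\epsilon$.

Then $\alpha=2\psi_+$ and $\beta=2\psi_-$ are probability distributions that agree on any $k$ coordinates. They satisfy $\alpha(0)=0$ and $p:=\beta(0)>2\epsilon$.

**The prior and its impostor.** Under the prior $\rho$ on the switchboard, the symbols $b$ are uniform and the vectors $x_j$ are independent draws from $\alpha$. Define a second law $\nu$ as follows.

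1. Draw the $x_j$ independently from $\beta$.
2. Choose $J$ uniformly among the lanes with $x_J=0$, or among all lanes if there is none.
3. Draw $b$ uniformly subject to $\sum_ib_{d,i}=J_d$ for every digit $d$.

Any $k$ of the coordinates $b_{d,i}$ and $x_{j,i}$ have the same law under $\rho$ and $\nu$. Indeed, $J$ is uniform by symmetry, so $b$ is uniform, which settles the case where all $k$ are symbols. Otherwise at most $k-1$ are symbols. They omit a summand from every digit, so they are uniform and independent of $x$. The remaining coordinates agree because $\alpha$ and $\beta$ do.

**The model.** To each $(b,x)$ we associate a Q function. In the first $rk$ layers it takes the optimal values for the symbols $b$. In the rooms it takes the immediate rewards, with all actions other than quitting valued at zero when $x_j=0$. On the support of $\rho$ this is $Q^*$. With type I rooms, each entry depends on at most one coordinate of $(b,x)$. With type II rooms, each greedy action does.

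Let $\rho_t$ be the posterior of $(b,x)$, and let $\eta_t\le1$ be the largest number with $\rho_t\ge\eta_t\rho$. The model draws $(b,x)$ from the probability distribution
$$(\rho_t-\eta_t\rho)+\eta_t\nu .$$
It agrees with $\rho_t$ on any $k$ coordinates, after every history. So it matches $k$ entries with type I rooms, and $k$ decisions with type II rooms.

**The regret.** Call an episode *wasted* if the sampled symbols lead to a room whose sampled vector is zero, and no reward is observed before the room. The agent then quits. After $t-1$ wasted episodes, the likelihood of $(b,x)$ is, up to a common factor, between $(1-\zeta)^{rk(t-1)}$ and $1$. Hence $\eta_t\ge1-\zeta rk(t-1)$. The next episode fails to be wasted with probability at most $\zeta rkt+(1-p)^m$.

Let $K_0=e^{pm}/4$, and choose $\zeta$ with $\zeta rkK_0^2\le1/4$. With probability at least $1/2$, all of the first $\lfloor K_0\rfloor$ episodes are wasted. In every MDP in the support of the prior, the policy of a wasted episode is suboptimal by at least $1/4$ with type I rooms, and by at least $1/(4n)$ with type II rooms. For all $K\le K_0$, the regret is therefore at least $K/8$ and $K/(8n)$ respectively.

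For theorem 4(b), use type I rooms with $q=2$, $r=\log_2m$, $n=A-1$ and $\epsilon=m^{-1/2}$. Fact 5 supplies $\alpha$ and $\beta$ when $k\le c\min\{A,\sqrt{A\log m}\}$. Then $K_0\ge e^{\sqrt m}$ and $N=2mrk+mA\le m^3$.

For theorem 4(c), use type II rooms with $q=m$, $r=1$, $k=H-1$ and $\epsilon=1/3$. Fact 5 supplies $\alpha$ and $\beta$ for some $n\le CH^2$. Then $K_0\ge e^{2m/3}/4$ and $N=m^2(H-1)+2mn\le Cm^2H^2$. ∎
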